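# Critical Learning Rates of Delay Patterns via Cross-Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobi (JC) and Gauss–Seidel (GS) block-gradient updates both converge on $L$-smooth losses for every learning rate $\eta<2/L$. We ask how much of this range is kept by the partially sequential schemes between them. For every acyclic delay pattern on $N$ blocks, we show that worst-case cross-curvature determines the critical learning rate up to an absolute constant. On quadratics, the reciprocal of this rate is $L(\chi\pm1)/4$, where $\chi$ is a Schur multiplier norm of the pattern. On strongly convex losses, the rate is governed by packing numbers of the sets of updates that the blocks read. The two answers can differ by a factor of order $\sqrt{N/\log N}$, and by no more. If each block of a GS sweep misses just one earlier update, every strongly convex quadratic converges for $\eta<1/L$. Yet a loss of condition number at most two can diverge at $\eta=O(N^{-1/4}/L)$, and this exponent is sharp. We also classify the patterns that keep the full range.

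## 1 Introduction

Many training algorithms split their parameters into blocks and update each block once per sweep. In JC, a block sees none of the other updates of the current sweep. In GS, it sees all the earlier ones. Zhu et al. (2026) describe the intermediate schemes by a *delay pattern* $\mathcal S$, which lists the updates that each block sees. For small $\eta$, they express the loss difference between $\mathcal S$ and JC through a cross-curvature term. Their framework raises a further question: *for which learning rates does a given delay pattern converge at all?*

Since both extremes converge for $\eta<2/L$, one might expect the same of everything between them. Table 1 shows otherwise. A pattern very close to GS can require a polynomially small learning rate, and quadratic losses may give no sign of it.

**Table 1.** Smallest critical learning rate in each family of patterns, for $L=1$. The terms are defined in Section 3.

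| Family | Quadratic losses | Strongly convex losses |
|---|---|---|
| Layered, including JC and GS | $2$ | $2$ |
| Nested fresh sets | $\Theta(1/\log N)$ | $\Theta(1/\log N)$ |
| At most one miss per block | $\ge1$ | $\Theta(N^{-1/4})$ |
| At most $s$ misses per block, $s$ fixed | $\ge 2/(1+\sqrt s)$ | $\Theta(N^{-s/(2s+2)})$ |
| At most $\lceil8\ln N\rceil$ misses per block | $\Omega(1/\sqrt{\log N})$ | $\Theta(N^{-1/2})$ |
| All acyclic patterns | $(8+o(1))N^{-1/2}$ | $\Theta(N^{-1/2})$ |

Standard guarantees for deterministic delayed coordinate methods summarize a schedule by the largest age $\tau$ of a missed update. In the worst case they allow rates of order $1/(L\tau)$ (Cheung & Cole, 2016; Sun et al., 2017). Every family in Table 1 contains patterns with $\tau$ of order $N$, so these guarantees do not distinguish the rows.

We prove convergence and divergence results for each pattern separately. Our contributions are the following.

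- We show that worst-case cross-curvature over one sweep determines the critical rate up to an absolute constant, for both strongly convex and nonconvex losses (Theorem 1).
- We evaluate the reciprocal rate from the pattern alone, up to an additive constant on quadratics (Theorem 2) and up to a logarithmic factor in general (Theorem 3). No logarithm is lost for the families in Table 1 (Section 5).
- We identify exactly the patterns that converge for all $\eta<2/L$ (Theorem 4).

## 2 Related Work

**Coordinate descent with delays.** Sun et al. (2017) prove convergence of deterministic asynchronous block descent for $\eta<2/((2\tau+1)L)$. For nearly cyclic schedules, Cheung & Cole (2016) require $1/\eta$ of order $L\log N+\tau L_{\max}$, where $L_{\max}\le L$ is an entrywise smoothness constant. Their dyadic decomposition corresponds to our chaining argument for nested sets. For random coordinate choices, Cheung et al. (2018) prove a tight limit on parallelism, using an adversarial schedule on a quadratic. These models are broader than ours because they have no barrier between sweeps. Our counterexamples must work with one prescribed pattern, repeated forever.

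**Theory of iterative methods.** Chazan & Miranker (1969) characterize the linear systems that converge under all asynchronous schedules, whereas we fix the schedule and vary the loss. Novati et al. (2025) study a general class of splittings related to JC and GS. Xu (2018) analyzes hybrid updates with quadratic coupling, under a symmetry condition on a mixing matrix. Our descent identity for quadratics is the classical one behind the Householder–John theorem. Oswald (1994) applied triangular truncation, a particular Schur multiplier, to successive over-relaxation. The graph condition in Theorem 4(a) also characterizes the masks that preserve positive definiteness (Guillot & Rajaratnam, 2012).

**Nonquadratic counterexamples and metric entropy.** The heavy-ball method can converge on quadratics and cycle on strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). Our three-block cycle is in that spirit. Our general convergence bound uses chaining (see Pisier, 1983) and the packing theorem of Haussler (1995). A similar combination produces the exponent $1/2-1/(2v)$ in discrepancy theory (Matoušek, 1995).

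To our knowledge, earlier work gives neither matching thresholds for each individual delay pattern nor a separation between quadratic and strongly convex losses for such patterns.

## 3 Preliminaries

### 3.1 Block Updates and Delay Patterns

The parameter $\theta=(\theta_1,\dots,\theta_N)$ has $N$ blocks of arbitrary finite dimensions. For $F\subseteq[N]$, the projection $P_F$ keeps the blocks in $F$ and sets the others to zero. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the trace norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. We take $L=1$; for general $L$, divide all rates by $L$.

Following Zhu et al. (2026), $(i,j)\in\mathcal S$ means that block $i$ reads the new value of block $j$. All patterns are acyclic, and we number the blocks so that the *fresh sets* satisfy
$$F_i:=\{j:(i,j)\in\mathcal S\}\subseteq[i-1].$$
Block $i$ *misses* the blocks in $[i-1]\setminus F_i$. One sweep is
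$$\theta^{k+1}=\theta^k+d,\qquad d_i=-\eta\,\nabla_i\mathcal L(\theta^k+P_{F_i}d).\tag{1}$$
These equations determine $d_1,\dots,d_N$ successively.

A pattern is *layered* if there is a map $\ell:[N]\to\mathbb N$ with $F_i=\{j:\ell(j)<\ell(i)\}$. JC has one layer and GS has $N$. The fresh sets are *nested* if they are totally ordered by inclusion, as happens with atomic reads of a shared memory.

### 3.2 Critical Rates and Cross-Curvature

**Definition 1 (Critical Learning Rate).** A rate $\eta>0$ is *safe* for a class of losses if $\nabla\mathcal L(\theta^k)\to0$ for all block dimensions, all losses in the class and all starting points. The supremum of the safe rates is denoted by

- $\eta_{\rm quad}(\mathcal S)$ for quadratics with Hessian $0\prec H\preceq I$;
- $\eta_{\rm cvx}(\mathcal S)$ for strongly convex $1$-smooth losses;
- $\eta_{\rm all}(\mathcal S)$ for $1$-smooth losses that are bounded below.

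Scaling down the loss is equivalent to scaling down $\eta$, so the safe rates form an interval. The inclusions between the classes and the loss $\frac12\|\theta\|^2$ give $\eta_{\rm all}\le\eta_{\rm cvx}\le\eta_{\rm quad}\le2$.

**Definition 2 (Secant Cross-Curvature).** For a function $f$ and a displacement $d$, let
$$\mathcal C_{\mathcal S}(f,d)=\sum_{i=1}^N\big\langle\nabla_if(P_{F_i}d)-\nabla_if(0),\,d_i\big\rangle .$$
Let $\Gamma(\mathcal S)$ be the supremum of $|\mathcal C_{\mathcal S}(f,d)|$ over all block dimensions, $1$-smooth $f$ and unit vectors $d$.

**Remark 1 (Relation to the Hessian).** For a quadratic with Hessian $H$, we have $\mathcal C_{\mathcal S}(f,d)=d^\top M_{\mathcal S}d$, where $M_{\mathcal S}$ keeps the blocks $H_{ij}$ with $(i,j)\in\mathcal S$. Taking $d$ to be the gradient gives the cross-curvature term of Zhu et al. (2026). In general, Cauchy–Schwarz gives $\Gamma\le\sqrt N$.

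## 4 The Main Theorem

This section states and interprets the general results. Appendices A–D contain their proofs.

### 4.1 Main Result

A bound on cross-curvature guarantees that every sweep lowers the loss. A single uphill sweep, however, need not prevent convergence. The main theorem shows that monotone descent and convergence nevertheless have the same threshold, up to a constant factor.

**Theorem 1 (Main Theorem).** *For every acyclic pattern,*
$$\boxed{\ \frac{\Gamma-2}{8}\ \le\ \frac1{\eta_{\rm cvx}}\ \le\ \frac1{\eta_{\rm all}}\ \le\ \Gamma+\frac12\ .}$$

Since $\eta_{\rm cvx}\le2$, both rates have order $1/(1+\Gamma)$. In particular, strong convexity enlarges the safe range by at most an absolute factor. To prove the left inequality, we add a coordinate to the last block, whose update is not read during the sweep. This coordinate lets the same unfavorable geometry recur in every sweep. See Appendix A.

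### 4.2 Quadratic Losses

Call $i$ and $j$ *mutually stale* if neither $(i,j)$ nor $(j,i)$ belongs to $\mathcal S$; this includes $i=j$. Let $A$ be the symmetric $0$–$1$ matrix of this relation. For a probability vector $p$ on $[N]$, set
$$(W_p)_{ij}=\sqrt{p_ip_j}\,A_{ij},\qquad \chi(\mathcal S)=\max_p\|W_p\|_* .$$
This is a standard expression for the Schur multiplier norm of $A$ (see Mathias, 1993). Only the displayed formula is used below.

**Theorem 2 (Quadratic Threshold).** *For every acyclic pattern,*
$$\frac{\chi-1}{4}\ \le\ \frac1{\eta_{\rm quad}}\ \le\ \frac{\chi+1}{4}.$$

Because the error is additive, the theorem gives the leading constant whenever $\chi$ is large. It also shows that acyclically reorienting the dependencies changes $1/\eta_{\rm quad}$ by at most $1/2$. See Appendix B.

### 4.3 General Smooth Losses

A nonquadratic loss can behave independently near well-separated points. What matters is then the number of well-separated states that the blocks read.

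Let $n_p(r)$ be the largest size of a set $T\subseteq[N]$ such that $p(F_i\triangle F_j)\ge r^2$ for all distinct $i,j\in T$. Define
$$\Lambda(\mathcal S)=\sup_{p,\ 0<r\le1}r\sqrt{n_p(r)}\ \in[1,\sqrt N].$$
The *VC dimension* of $\mathcal S$ is the largest size of a *shattered* set $U$, meaning that every subset of $U$ has the form $F_i\cap U$.

**Theorem 3 (Packing Criterion).** *Let $\mathcal S$ be acyclic.*

*(a) We have $\Gamma\le2\Lambda\big(2+\log_2(\sqrt N/\Lambda)\big)$. If the VC dimension is at most an integer $v\ge2$, then also $\Gamma\le44\,N^{1/2-1/(2v)}$.*

*(b) There is an absolute constant $C_0$ with the following property. If $C_0/\Lambda\le\eta\le1$, then some $C^\infty$ loss on $\mathbb R^{2N}$, with minimizer $0$ and $\frac12I\preceq\nabla^2\mathcal L\preceq I$, has a trajectory*
$$\theta^k=(1+\eta)^k\theta^0,\qquad\theta^0\ne0 .$$
*This loss equals one fixed quadratic near the minimizer and near every iterate $\theta^k$.*

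Thus $1/\eta_{\rm cvx}$ equals $\Lambda$ up to a logarithmic factor. In part (b), derivatives measured at the iterates cannot distinguish the loss from a quadratic. The difference appears only at the states read within a sweep. See Appendix C.

### 4.4 Patterns That Keep the Full Range

**Theorem 4 (Classification).** *Let $\mathcal S$ be acyclic.*

*(a) $\eta_{\rm quad}=2$ if and only if mutual staleness is an equivalence relation.*

*(b) $\eta_{\rm cvx}=2$ if and only if $\mathcal S$ is layered. In that case $\eta_{\rm all}=2$ as well.*

The two minimal obstructions are exactly the hybrid schemes that Zhu et al. (2026) use to illustrate their definition. Their partial pattern $\{(2,1)\}$ fails below $2$ on a quadratic. Their chain $\{(2,1),(3,2)\}$ keeps the full range on quadratics, but it cycles on a strongly convex loss at $\eta=44/23$. See Appendix D.

## 5 Examples

We now derive the remaining entries of Table 1. The proofs are in Appendix E.

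### 5.1 A Few Missed Updates

**Corollary 1 (Sparse Misses).** *If every block misses at most $s$ updates, then $\eta_{\rm quad}\ge2/(1+\sqrt s)$. For fixed $s\ge1$, the minimum of $\eta_{\rm cvx}$ over these patterns is $\Theta(N^{-s/(2s+2)})$.*

For $s=1$, the divergent loss of Theorem 3(b) agrees near all its iterates with a quadratic on which the same scheme converges. The next result measures how far a quadratic model can mislead.

**Corollary 2 (Largest Gap).** *The maximum of $\eta_{\rm quad}/\eta_{\rm cvx}$ over patterns on $N$ blocks is $\Theta(\sqrt{N/\log N})$. This order is attained by a pattern with at most $\lceil8\ln N\rceil$ misses per block and $\eta_{\rm cvx}=\Theta(N^{-1/2})$.*

### 5.2 Worst Patterns and Pipelines

**Corollary 3 (Leading Constants).**

*(a) Over all patterns on $N$ blocks, $\min\eta_{\rm quad}=(8+o(1))/\sqrt N$ and $\min\eta_{\rm cvx}=\Theta(N^{-1/2})$.*

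*(b) Nested fresh sets give $\Lambda\le\sqrt2$ and $1/\eta_{\rm all}=O(\log N)$. The pipeline $F_i=\{j:j<i-\tau\}$ with $3\le\tau\le\sqrt N$ has*
$$1/\eta_{\rm quad}=\pi^{-2}\ln\tau+O(1).$$

Taking $\tau=\lfloor\sqrt N\rfloor$ shows that the logarithm in Theorem 3(a) cannot be removed.

## 6 Conclusion and Future Work

Worst-case cross-curvature determines the stable range of every acyclic delay pattern up to a constant factor. Quadratics probe a Schur multiplier norm of the pattern, while general losses probe the packing numbers of its fresh sets. Only layered schemes keep the full guarantee shared by JC and GS. These are worst-case results, and the nonquadratic examples diverge from specially chosen starting points. We leave open the sharp constants for nonquadratic losses and the threshold when the pattern is resampled at random in each sweep.

## Appendix A: Proof of the Main Theorem

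### A.1 Descent and convergence

Let $d$ solve (1), and put $f=\mathcal L(\theta^k+\cdot)$. Pairing the $i$-th equation with $d_i$ and summing gives
$$\langle\nabla\mathcal L(\theta^k),d\rangle=-\|d\|^2/\eta-\mathcal C_{\mathcal S}(f,d).\tag{A.1}$$
Equation (1) and smoothness also give $\|\nabla_i\mathcal L(\theta^k)\|\le(1+1/\eta)\|d\|$. All our losses are bounded below. Hence $\eta$ is safe whenever each sweep lowers the loss by at least a fixed positive multiple of $\|d\|^2$.

For $d\ne0$, applying Definition 2 to $f(\|d\|x)/\|d\|^2$ gives $|\mathcal C_{\mathcal S}(f,d)|\le\Gamma\|d\|^2$. By smoothness and (A.1),
$$\mathcal L(\theta^{k+1})-\mathcal L(\theta^k)\le-\Big(\frac1\eta-\Gamma-\frac12\Big)\|d\|^2 .$$
This proves the right inequality of Theorem 1.

### A.2 Repeating an uphill sweep

**Lemma 1.** *Let $d$ be a unit vector and $\Pi=I-dd^\top$. Let*
$$h(x)=\tfrac12x^\top Bx+\varphi(\Pi x),$$
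*where $B$ is symmetric, $Bd=0$, $\varphi\in C_c^\infty(d^\perp)$ and $0\preceq\nabla^2h\preceq I$. If $\mathcal C_{\mathcal S}(h,d)<-1/\eta$, then (1) diverges geometrically on some strongly convex $1$-smooth loss. If $\varphi=0$, this loss is quadratic.*

*Proof.* Replace $h$ by $(1-2\mu)h+\frac\mu2\|\Pi x\|^2$, with $\mu>0$ small enough to preserve the strict inequality. The Hessian of $h$ on $d^\perp$ then has spectrum in $[\mu,1-\mu]$. Define a vector $c$ by $c_i=\nabla_ih(P_{F_i}d)$. Since $h$ is constant along $d$, we have $\langle c,d\rangle=\mathcal C_{\mathcal S}(h,d)$.

Write $x=y+td$ with $y\perp d$. For $\epsilon>0$, put $\sigma=\epsilon t$. Let $\Phi(x)=\sigma^2\varphi(y/\sigma)$ if $\sigma>0$, and $\Phi(x)=0$ otherwise. Because $\varphi$ has compact support, $\Phi$ is smooth away from $0$. It is positively homogeneous of degree two, so it is $C^1$ everywhere. For a vector $g$ to be chosen, set
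$$\mathcal L(x)=\tfrac12x^\top Bx+\Phi(x)+\epsilon\langle x,d\rangle\langle x,g\rangle .$$

*Choice of $g$.* We require
$$\nabla_i\mathcal L(d/\epsilon+P_{F_i}d)=-d_i/\eta\qquad(i\in[N]).\tag{A.2}$$
For $\sigma>0$ and $z=y/\sigma$,
$$\nabla_y\Phi=\sigma\nabla\varphi(z),\qquad\partial_t\Phi=\epsilon\sigma\big(2\varphi(z)-\langle\nabla\varphi(z),z\rangle\big).$$
At the points in (A.2), $\sigma=1+O(\epsilon)$ and $y=\Pi P_{F_i}d$. Thus (A.2) is a square linear system in $g$ whose coefficients converge, as $\epsilon\to0$, to those of
$$g+\langle g,d\rangle d=-d/\eta-c .$$
The limiting system is invertible. For small $\epsilon$, (A.2) therefore has a bounded solution $g$, and
$$2\langle g,d\rangle\to\alpha:=-1/\eta-\langle c,d\rangle>0 .$$

*Curvature.* Differentiating once more gives $\nabla_y^2\Phi=\nabla^2\varphi(z)$, $\partial_t\nabla_y\Phi=O(\epsilon)$ and $\partial_t^2\Phi=O(\epsilon^2)$. These bounds are uniform because $\varphi$ has compact support. In the coordinates $(y,t)$, uniformly over $x\ne0$,
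$$\nabla^2\mathcal L(x)=\begin{pmatrix}K(x)&O(\epsilon)\\O(\epsilon)&(\alpha+o(1))\epsilon\end{pmatrix}.$$
Here $K(x)$ is a value of $\nabla^2h$ on $d^\perp$; for $\sigma\le0$, it is the value outside the support of $\varphi$. Hence $\mu I\preceq K(x)\preceq(1-\mu)I$.

For small $\epsilon$, the Hessian is therefore at most $I$. By Young's inequality it is at least $\operatorname{diag}(\frac\mu2I,\frac{\alpha\epsilon}2)$. Integrating along segments that avoid $0$, and using continuity of the gradient, shows that $\mathcal L$ is strongly convex and $1$-smooth.

*Trajectory.* By (A.2), the sweep from $\theta^0=d/\epsilon$ ends at $(1+\epsilon)\theta^0$. Homogeneity gives $\theta^k=(1+\epsilon)^k\theta^0$. ∎

### A.3 The lower bound

We may assume $\Gamma>2$. Fix $2<\gamma<\Gamma$. Changing sign if necessary, choose a $1$-smooth $f$ and a unit vector $a$ with $\mathcal C_{\mathcal S}(f,a)<-\gamma$. After mollifying and subtracting an affine function, we may assume $f\in C^\infty$, $f(0)=0$ and $\nabla f(0)=0$.

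We may also assume that $f$ has compact support. To see this, multiply it by $\omega(J^{-1}\ln\|z\|)$, where $\omega:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. This factor equals $1$ near the unit ball. Its first two derivatives are $O(1/(J\|z\|))$ and $O(1/(J\|z\|^2))$. Since $|f(z)|\le\|z\|^2/2$ and $\|\nabla f(z)\|\le\|z\|$, the product is $(1+O(1/J))$-smooth. For large $J$, dividing by this constant preserves the strict inequality.

Put $\tilde f(z)=\frac14f(z)+\frac18\|z\|^2$, so that $0\preceq\nabla^2\tilde f\preceq\frac12I$. Add a scalar coordinate $w$ to block $N$, and define
$$h(z,w)=\tilde f(z-wa),\qquad d=(a,1).$$
The map $(z,w)\mapsto z-wa$ has norm $\sqrt2$ and kernel $\mathbb Rd$. Hence $0\preceq\nabla^2h\preceq I$, and $h$ has the form required in Lemma 1 for the direction of $d$.

No fresh set contains $N$, so $P_{F_i}d=(P_{F_i}a,0)$. Also, $\|z\|^2$ has zero cross-curvature because $i\notin F_i$. Therefore
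$$\mathcal C_{\mathcal S}(h,d)=\tfrac14\mathcal C_{\mathcal S}(f,a)-\langle\nabla\tilde f(P_{F_N}a),a\rangle<-\frac\gamma4+\frac12 .$$
Passing to the function $\frac12h(\sqrt2\,\cdot)$ and the unit vector $d/\sqrt2$ halves this quantity. By Lemma 1, $\eta=8/(\gamma-2)$ is unsafe for strongly convex losses. Letting $\gamma\uparrow\Gamma$ completes the proof of Theorem 1. ∎

## Appendix B: Proof of the Quadratic Threshold

Let $\operatorname{tr}_+W$ denote the sum of the positive eigenvalues of a symmetric matrix $W$. It equals the maximum of $\operatorname{tr}(WX)$ over $0\preceq X\preceq I$. Since $\operatorname{tr}W_p=1$,
$$\max_p\operatorname{tr}_+W_p=(\chi+1)/2 .$$
For every symmetric $H$,
$$d^\top Hd-2d^\top M_{\mathcal S}d=\sum_{i,j}A_{ij}\,d_i^\top H_{ij}d_j .\tag{B.1}$$

*Upper bound.* Write the displacement as $d_i=\|d\|\sqrt{p_i}\,u_i$, with unit vectors $u_i$. The matrix $X_{ij}=u_i^\top H_{ij}u_j$ is a compression of $H$, so $0\preceq X\preceq I$. The exact quadratic expansion, (A.1) and (B.1) give
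$$\mathcal L(\theta^{k+1})-\mathcal L(\theta^k)=\Big(-\frac1\eta+\frac12\operatorname{tr}(W_pX)\Big)\|d\|^2\le-\Big(\frac1\eta-\frac{\chi+1}4\Big)\|d\|^2 .$$
Thus every $\eta<4/(\chi+1)$ is safe.

*Lower bound.* Use scalar blocks. Let $p$ attain $\chi$, and set $d_i=\sqrt{p_i}$ and $\Pi=I-dd^\top$. Let $B$ be the orthogonal projection onto the positive spectral subspace of $\Pi W_p\Pi$. Then $Bd=0$. For $h(x)=\frac12x^\top Bx$, equation (B.1) gives
$$-\mathcal C_{\mathcal S}(h,d)=\tfrac12\operatorname{tr}(W_pB)=\tfrac12\operatorname{tr}_+(\Pi W_p\Pi).$$
By Cauchy interlacing, compression to a hyperplane lowers $\operatorname{tr}_+W_p$ by at most $\|W_p\|\le\|W_p\|_F\le1$. Hence $-\mathcal C_{\mathcal S}(h,d)\ge(\chi-1)/4$. Lemma 1 with $\varphi=0$ completes the proof of Theorem 2. ∎

## Appendix C: Proof of the Packing Criterion

### C.1 Chaining

Fix a $1$-smooth $f$ and a unit vector $d$. Put $p_j=\|d_j\|^2$ and $x_i=P_{F_i}d$. Then $x_1=0$ and $\|x_i-x_j\|^2=p(F_i\triangle F_j)\le1$.

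Let $r_\ell=2^{-\ell}$ and $T_0=\{1\}$. For $\ell\ge1$, let $T_\ell$ be a maximal set of indices whose points have pairwise distances at least $r_\ell$. Assign to each $t\in T_\ell$ a parent $t'\in T_{\ell-1}$ with $\|x_t-x_{t'}\|\le2r_\ell$.

At a sufficiently deep level, each $x_i$ equals a point of that level. Following parents from there gives $i$ one ancestor at each level above. Let $E_{\ell,t}$ be the set of blocks whose ancestor at level $\ell$ is $t$. For each $\ell$, these sets partition $[N]$. Telescoping and Cauchy–Schwarz give
$$|\mathcal C_{\mathcal S}(f,d)|=\Big|\sum_{\ell\ge1}\sum_{t\in T_\ell}\big\langle\nabla f(x_t)-\nabla f(x_{t'}),P_{E_{\ell,t}}d\big\rangle\Big|\le2\sum_{\ell\ge1}r_\ell\sqrt{n_p(r_\ell)},\tag{C.1}$$
where the middle sum stops at the chosen depth.

Each term of the last sum is at most $\min\{\Lambda,r_\ell\sqrt N\}$. At most $\log_2(\sqrt N/\Lambda)$ levels have $r_\ell\sqrt N>\Lambda$, and the remaining terms sum to at most $2\Lambda$. This proves the first bound of Theorem 3(a).

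For the second, we use the theorem of Haussler (1995). Under any probability measure, a set family of VC dimension at most $v$ contains at most $e(v+1)(2e/\delta)^v$ members whose pairwise symmetric differences have measure at least $\delta\in(0,1]$. Since $e(v+1)\le(2e)^v$, it follows that $\sqrt{n_p(r)}\le(2e/r)^v$.

With $r_*=2eN^{-1/(2v)}$, we obtain
$$r\sqrt{n_p(r)}\le r_*\sqrt N\,\min\{r/r_*,\ (r_*/r)^{v-1}\}.$$
For $v\ge2$, the minimum sums to at most $4$ over dyadic $r$. Thus (C.1) is at most $8r_*\sqrt N\le44N^{1/2-1/(2v)}$. ∎

### C.2 A well-conditioned divergent loss

Fix a smooth function $\beta$ with $\beta(0)=1$ that vanishes on $[1,\infty)$. Put
$$c_0=\max_{[0,1]}\,(6|\beta'|+4|\beta''|)\ge6,\qquad C_0=3840c_0 .$$
The hypothesis of Theorem 3(b) implies $\Lambda\ge C_0$.

Choose $p$, $r$ and a set $T$ as in the definition of $n_p(r)$, with $r\sqrt{|T|}\ge\Lambda/2$. At most one $i\in T$ has $p(F_i)<r^2/2$, and we delete it. The remaining size $m=|T|$ satisfies $r\sqrt m\ge\Lambda/3$.

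*The trajectory.* Give block $j$ two coordinates $(\xi_j,\zeta_j)$, and write $x=(\xi,\zeta)$. Define
$$a_j=\frac{\mathbf 1\{j\in T\}}{\sqrt m},\qquad w_j=\frac{\sqrt{p_j+\mathbf 1\{j=N\}}}{20},\qquad d=(a,w),\qquad\theta^0=\frac d\eta .$$
Let $x_j=(\xi^{(j)},\zeta^{(j)})=\theta^0+P_{F_j}d$, and put $R=r/80$ and $\lambda=1+\eta$.

For distinct $i,j\in T$ we have $\|x_i-x_j\|\ge4R$, and for $i\in T$ we have $\|x_i-\theta^0\|>2R$. The closed balls $\bar B(x_i,R)$, $i\in T$, are therefore disjoint and avoid $\theta^0$.

Every $x_j$, including $x_1=\theta^0$, has $\zeta_N=w_N/\eta$. Hence all these points and balls lie in the slab
$$\Sigma=\{x:|\zeta_N-w_N/\eta|\le R\}.$$
Since $w_N\ge4R>(1+\lambda)R$, we have $\lambda(w_N/\eta-R)>w_N/\eta+R$. The slabs $\lambda^k\Sigma$, $k\ge0$, are thus disjoint, locally finite and separated from $0$.

*The quadratic part.* Set
$$u_j=\frac{7w_j}{4\eta\langle a,\xi^{(j)}\rangle},\qquad Q(x)=\tfrac38\|x\|^2-\langle a,\xi\rangle\langle u,\zeta\rangle .$$
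Since $\langle a,\xi^{(j)}\rangle\ge1/\eta$, we have $\|u\|\le\frac74\|w\|=\frac{7\sqrt2}{80}<\frac18$. Therefore $\frac58I\preceq\nabla^2Q\preceq\frac78I$.

Block $j$ of $x_j$ equals $d_j/\eta$, so
$$\nabla_jQ(x_j)=-\frac{d_j}\eta+(b_j,0),\qquad b_j=a_j\Big(\frac7{4\eta}-\langle u,\zeta^{(j)}\rangle\Big).\tag{C.2}$$
Here $b_j=0$ for $j\notin T$. Since $0\le\langle u,\zeta^{(j)}\rangle\le1/\eta$, we also have $|b_j|\le2/(\eta\sqrt m)$.

*The correction.* For $i\in T$, let $\xi_i(y)$ denote the $\xi_i$-coordinate of $y$, and put
$$\phi_i(y)=\xi_i(y)\,\beta(\|y\|^2),\qquad\psi_i(x)=-b_iR\,\phi_i\big((x-x_i)/R\big).$$
Direct differentiation gives $\|\nabla^2\phi_i\|\le c_0$. Thus $\psi_i$ is supported in $\bar B(x_i,R)$, and
$$\|\nabla^2\psi_i\|\le\frac{c_0|b_i|}R\le\frac{480c_0}{\eta\Lambda}\le\frac18 .$$

We have $\nabla_i\psi_i(x_i)=(-b_i,0)$. For any block $j\ne i$, with $y=(x_j-x_i)/R$,
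$$\nabla_j\psi_i(x_j)=-2b_i\,\beta'(\|y\|^2)\,\xi_i(y)\,y_j=0 .$$
Indeed, $\xi_i(y)\ne0$ requires $i\in F_j$, while $y_j\ne0$ requires $j\in F_i$. Acyclicity prevents both from holding.

Finally, define
$$\mathcal L(x)=Q(x)+\sum_{k\ge0}\sum_{i\in T}\lambda^{2k}\psi_i(x/\lambda^k).$$
The supports are disjoint and locally finite, so $\mathcal L$ is smooth and $\frac12I\preceq\nabla^2\mathcal L\preceq I$. It equals $Q$ near $0$ and near each $\lambda^k\theta^0$.

By (C.2) and the identities for $\psi_i$, we have $\nabla_j\mathcal L(\lambda^kx_j)=-\lambda^kd_j/\eta$ for all $j$ and $k$. The sweep from $\lambda^k\theta^0$ therefore has displacement $\lambda^kd$ and ends at $\lambda^{k+1}\theta^0$. This proves Theorem 3(b). ∎

## Appendix D: Proof of the Classification

*Sufficiency.* If mutual staleness is an equivalence relation, then $A$ is a direct sum of all-ones matrices. Hence $W_p\succeq0$ and $\chi=1$, and Theorem 2 gives $\eta_{\rm quad}=2$.

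If $\mathcal S$ is layered, each layer takes an exact partial gradient step from the current state. Smoothness, applied layer by layer, shows that a sweep lowers the loss by at least $(1/\eta-1/2)\|d\|^2$. Thus $\eta_{\rm all}=2$.

*Reduction to three blocks.* A counterexample for the pattern induced on a subset of blocks extends to $\mathcal S$ by adding $\frac12\|\theta_j\|^2$ for every other block. If mutual staleness is not transitive, some triple induces $\{(2,1)\}$ after relabeling. If $\mathcal S$ is not transitive, some triple induces the chain $\{(2,1),(3,2)\}$.

Suppose both relations are transitive. Let $(i,j)\in\mathcal S$, and let $i'$ be mutually stale with $i$. Then $i'$ and $j$ are not mutually stale, and $(j,i')\in\mathcal S$ would imply $(i,i')\in\mathcal S$. Hence $(i',j)\in\mathcal S$. The same argument applies when $j$ is replaced within its class. So $\mathcal S$ totally orders the staleness classes and is layered. It remains to treat the two triples.

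*The pattern $\{(2,1)\}$.* Let
$$K=\begin{pmatrix}2&1&3\\1&2&3\\3&3&6\end{pmatrix},\qquad\tilde K=\begin{pmatrix}2&1&3\\-1&2&3\\3&3&6\end{pmatrix},\qquad H=I-\frac K{10}.$$
The eigenvalues of $K$ are $0,1,9$, so $0\prec H\preceq I$. On $\frac12\theta^\top H\theta$, a sweep maps $\theta$ to $-\theta$ exactly when $(H-2M_{\mathcal S})\theta=(2/\eta)\theta$.

Here $H-2M_{\mathcal S}=I-\tilde K/10$. Since $\det\tilde K=-6$, the matrix $\tilde K$ has a real eigenvalue $-\nu<0$. Its eigenvector gives a two-cycle at $\eta=2/(1+\nu/10)<2$.

*The chain.* Let $u=(-1,1,1)$ and $w=(-2,-1,2)$, and set
$$\kappa(x)=\tfrac12\langle u,x\rangle^2+\big(|\langle w,x\rangle|-1\big)_+^2,\qquad\mathcal L(x)=\tfrac12\|x\|^2-\frac{\kappa(x)}{22}.$$
The function $\kappa$ is even, convex and $21$-smooth. Hence $\mathcal L$ is even, $\frac1{22}$-strongly convex and $1$-smooth.

In a sweep from $(1,1,1)$ to its negative, the blocks read
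$$x_1=(1,1,1),\qquad x_2=(-1,1,1),\qquad x_3=(1,-1,1).$$
At these points, $\langle u,x_i\rangle=1,3,-1$ and $\langle w,x_i\rangle=-1,3,1$. Thus $\partial_i\kappa(x_i)=-1$ and $\partial_i\mathcal L(x_i)=23/22$ for each $i$. At $\eta=44/23$, every coordinate moves by $-2$, and evenness gives a two-cycle. This proves Theorem 4. ∎

## Appendix E: Proofs for the Examples

Theorem 3(b) and $\eta_{\rm cvx}\le2$ imply $\eta_{\rm cvx}\le2C_0/\Lambda$ for every pattern. In asymptotic statements, $N$ is large.

### E.1 Sparse misses

Let $Z_{ij}=1$ if $i$ misses $j$, and $Z_{ij}=0$ otherwise. Then $A=I+Z+Z^\top$. With $D=\operatorname{diag}(\sqrt{p_i})$,
$$\|DZD\|_*\le\|DZ\|_F\|D\|_F\le\sqrt s .$$
Hence $\chi\le1+2\sqrt s$, and Theorem 2 gives the quadratic bound.

If $U$ is nonempty and shattered, some block has $F_i\cap U=\{\max U\}$. This block misses the other $|U|-1$ elements. The VC dimension is therefore at most $s+1$, and Theorems 1 and 3(a) give $1/\eta_{\rm cvx}\le45N^{s/(2s+2)}$.

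For the converse, let $q=\lfloor(N/2)^{1/(s+1)}\rfloor\ge2$. Begin with $s$ groups of $q$ *writer* blocks. Continue with $q$ batches, each consisting of $q^s$ *reader* blocks followed by one *marker* block. This uses $(s+1)q+q^{s+1}\le N$ blocks.

Index the readers in each batch by $[q]^s$. Reader $(a_1,\dots,a_s)$ misses writer $a_t$ of group $t$ for each $t$, and there are no other misses. Let $p$ be uniform on the writers and markers.

The fresh sets of two readers in the same batch differ on a writer. Those of readers in different batches differ on a marker. Consequently
$$\Lambda\ge\sqrt{\frac{q^{s+1}}{(s+1)q}}=\frac{q^{s/2}}{\sqrt{s+1}},$$
which has order $N^{s/(2s+2)}$. This proves Corollary 1. ∎

### E.2 The largest gap

*Construction.* Let $s=\lceil8\ln N\rceil$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}\le1/N$ of the subsets of $[s]$. Greedy selection therefore gives $N-s$ subsets at pairwise distances greater than $s/4$.

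Let the blocks $i>s$ miss exactly these subsets, one each, and let the first $s$ blocks miss nothing. The uniform measure on $[s]$ gives $\Lambda\ge\frac12\sqrt{N-s}$. Together with $\Gamma\le\sqrt N$, this yields $\eta_{\rm cvx}=\Theta(N^{-1/2})$. Corollary 1 gives $\eta_{\rm quad}\ge2/(1+\sqrt s)$.

*Upper bound.* We first bound the VC dimension in terms of $\chi$. Suppose a set $U$ of size $n+1\ge2$ is shattered, and let $U'=U\setminus\{\max U\}$. Choose $2^n$ blocks whose fresh sets contain $\max U$ and cut out all subsets of $U'$. These blocks come after all of $U$. Hence the submatrix $E$ of $A$ with these rows and columns $U'$ has every binary vector as a row exactly once.

The matrix $V=2^{-n/2}(2E-\mathbf1\mathbf1^\top)$ has orthonormal columns. Let $p$ spread mass $1/2$ uniformly over the chosen rows and mass $1/2$ uniformly over $U'$. Pair $W_p$ with the symmetric contraction whose only nonzero blocks are $V$ and $V^\top$ in these positions. This gives
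$$\chi\ge\frac{\operatorname{tr}(V^\top E)}{\sqrt{n2^n}}=\frac{\sqrt n}2 .$$
The VC dimension is therefore at most $v=\lfloor1+4\chi^2\rfloor$. Since $\chi\ge1$, we have $5\le v\le5\chi^2$.

Theorem 2 and $\eta_{\rm quad}\le2$ give $\eta_{\rm quad}\le6/\chi$. With $t=\sqrt{\ln N}/\chi$, Theorems 1 and 3(a) yield
$$\frac{\eta_{\rm quad}}{\eta_{\rm cvx}}\le\frac{270}{\chi}\,N^{1/2-1/(10\chi^2)}=270\sqrt{\frac N{\ln N}}\;t\,e^{-t^2/10}.$$
The factor $te^{-t^2/10}$ is bounded, which proves Corollary 2. ∎

### E.3 Leading constants

*(a)* Write $A=\frac12(\mathbf1\mathbf1^\top+Y)$, where $Y$ has entries $\pm1$. For $D=\operatorname{diag}(\sqrt{p_i})$,
$$\|DYD\|_*\le\sqrt N\,\|DYD\|_F=\sqrt N .$$
Thus $\chi\le(1+\sqrt N)/2$.

Conversely, the prime number theorem for arithmetic progressions gives a prime $q\equiv1\pmod4$ with $q\le N$ and $q/N\to1$. Every symmetric $0$–$1$ matrix with unit diagonal arises from a pattern. On $q$ blocks, take $A$ to be the identity plus the adjacency matrix of the Paley graph. It has the eigenvalues $(1\pm\sqrt q)/2$, each with multiplicity $(q-1)/2$. The uniform measure on these blocks gives $\chi\ge(1-1/q)\sqrt q/2$.

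Hence $\max\chi=(\frac12+o(1))\sqrt N$, and Theorem 2 gives the constant $8$. The claim for $\eta_{\rm cvx}$ follows from $\eta_{\rm cvx}\le\eta_{\rm quad}$ and $\Gamma\le\sqrt N$.

*(b)* Nested sets with pairwise symmetric differences of measure at least $r^2$ have measures spaced by at least $r^2$. Thus $n_p(r)\le1+r^{-2}$ and $\Lambda\le\sqrt2$. Theorems 1 and 3(a) give $1/\eta_{\rm all}=O(\log N)$.

For the pipeline, let $D_\tau(t)=\sum_{|k|\le\tau}e^{\mathrm ikt}$ be the Dirichlet kernel. Then
$$A_{jk}=\mathbf1\{|j-k|\le\tau\}=\frac1{2\pi}\int_0^{2\pi}D_\tau(t)\,e^{\mathrm i(j-k)t}\,dt .$$
This expresses $W_p$ as a weighted integral of rank-one matrices of trace norm one. The classical estimate for the Lebesgue constant gives
$$\chi\le\frac1{2\pi}\int_0^{2\pi}|D_\tau(t)|\,dt=\frac4{\pi^2}\ln\tau+O(1).$$

For the reverse bound, take $p$ uniform, so that $W_p=A/N$. Adding $\tau(\tau+1)$ ones in the corners turns $A$ into a circulant with eigenvalues $D_\tau(2\pi k/N)$. This changes $\|A\|_*/N$ by at most $\tau(\tau+1)/N=O(1)$. Since $|D_\tau'|\le\tau(\tau+1)$, the average of $|D_\tau(2\pi k/N)|$ over $k$ differs from the Lebesgue constant by $O(\tau^2/N)=O(1)$.

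Therefore $\chi=\frac4{\pi^2}\ln\tau+O(1)$, and Theorem 2 completes the proof of Corollary 3. ∎
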